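# The Width and Height of Minimax Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wesselink, Huizing and van de Wetering call a result of depth-limited search correct if it is justified by a witness, a tree that extends the depth-$d$ truncation of the game. A witness may reach far beyond the horizon, and it may contain different subtrees for the same position. We determine how far these two freedoms can be restricted. Let the width of a witness be the largest number of different subtrees that it contains for one position. For games with at most $b$ moves per position and $5\le w\le d/2$, the least height attainable with width at most $w$ is $b^d(bd/w)^{-\Theta(w)}$ in the worst case. The lower bound holds for every search algorithm. For fixed $b$, it shows that subexponential height requires width linear in $d$. Without a bound on height, width three always suffices, and it is sometimes necessary for the verified negamax algorithm. An error-free algorithm that guarantees width one must inspect more than $b^{d-3}$ positions of every complete $b$-ary tree of height at least $2d$, however well the moves are ordered.

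## 1 Introduction

A game-playing program examines a game to a fixed depth and estimates the positions at the horizon. Knuth and Moore [2] showed that alpha-beta pruning can reduce the work from $b^d$ positions to about $b^{d/2}$. Transposition tables save more by storing earlier results [3], and Plaat et al. [4] described their contents in terms of solution trees. Nipkow et al. [5] verified search with a table in the absence of a depth limit. With a depth limit, a stored result may come from a deeper search than the current one. It is folklore in computer chess that a program can then find wins beyond its nominal depth.

Wesselink, Huizing and van de Wetering [1] gave this behavior a specification. A result must be justified by a *witness*, which contains all lines of length $d$ and may continue some of them. They proved in Dafny that the algorithm NegamaxTTW meets this specification, and they showed that Marsland's variant does not. Their criterion does not limit how long a line may be. It also allows a position to have many different *versions*, that is, different subtrees at its different occurrences.

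We ask whether the criterion can be strengthened to require a witness that stays near the horizon and has few versions of each position. Either requirement alone can be met. The depth-$d$ truncation has height $d$, and the complete game has one version of each position. Our main result is that they cannot be met together.

Let $H(b,d,w)$ be the least $h$ such that every game with at most $b$ moves per position has a depth-$d$ expansion of height at most $h$ with at most $w$ versions of each position.

**Theorem 1.** *Let $b\ge2$, $1\le w\le d/2$ and $\rho=bd/w$.*

- *(a) $H(b,d,w)\ge b^d\rho^{-135w}$.*
- *(b) If $w\ge5$, then $H(b,d,w)\le b^d\rho^{-w/4000}$.*
- *(c) $H(b,d,w)\le 4w\,b^{d-2w}$. If $b^2\ge 8w^2(d\log_2 b)^3$, then also $H(b,d,w)\ge b^{d-2w}/(4w)-1$.*

The constants are not optimized. For $w>d/2$ the truncation gives $H(b,d,w)=d$. The lower bounds make no use of evaluation values, so no choice of algorithm avoids them. We also determine the worst-case width and height needed for the results of NegamaxTTW (Theorem 2), and we bound the cost of allowing only one version (Theorem 3). We know of no earlier bounds on the width or height of witnesses.

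The proof of Theorem 1 relates witnesses to *depth-robust graphs*, which retain long paths after many vertices are deleted. These graphs go back to Erdős, Graham and Szemerédi [6]. Lemma 2 is a variant of their construction along the lines of [10]. Lemma 3 is a quantitative form of a theorem of Schnitger [8], using the replacement of vertices by small expanding graphs as in [9]; see [11] for a related random construction. We prove these two lemmas to have explicit parameters and do not claim them as new. The upper bound uses the edge classes of Valiant [7]. The new steps are the reduction in Lemma 1 and the construction in Section 5.4.

## 2 Definitions

A *game* is a finite directed acyclic graph whose positions are all reachable from a root $r$. Each position has an integer evaluation, an ordered list of children, and a color, which is $1$ for the maximizer and $-1$ for the minimizer. Colors alternate along edges. A position without children is *terminal*. The game has *branching $b$* if every position has at most $b$ children.

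We write $\operatorname{dist}(v)$ for the distance from $r$ to $v$. All paths from $r$ to $v$ have the same parity of length. Outside the pseudocode, values are stated for the maximizer.

### 2.1 Expansions and Witnesses

An *expansion* of a position $v$ is a tree whose root is labeled $v$. It is either a single node, or its root has one subtree for each child of $v$, and that subtree is an expansion of the child. Its *value* is its minimax value, with evaluations used at the leaves.

A leaf labeled by a non-terminal position is *cut*. The *depth* of an expansion is the least distance from its root to a cut leaf, or $\infty$ if there is none. A *depth-$d$ expansion* is one of depth at least $d$. This is the predicate is-expansion of [1].

A depth-$d$ expansion of $r$ with value $e$ is a *witness* for a result $x$ under the window $(\alpha,\beta)$ if
$$e\le x\le\alpha,\qquad \alpha<e=x<\beta,\qquad\text{or}\qquad \beta\le x\le e .$$

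### 2.2 Width and Height

The *height* of an expansion is the greatest distance from its root to a leaf. A *version* of $v$ in an expansion is the subtree at some node labeled $v$, where equal subtrees count once. The *width* is the largest number of versions of any position. The depth-$d$ truncation has width at most $\lfloor d/2\rfloor+1$, since the remaining depth at a position has fixed parity.

Width one means that the expansion unfolds a subgraph of the game, obtained by deleting all moves from some positions at distance at least $d$. This is what the informal description of a witness in [1] would say if it were read on the game graph. The formal predicate treats each occurrence separately, and we will see that the difference matters.

Our positions have names, whereas [1] identifies positions with equal subtrees. The table model of [1] admits any valid entry at any time, so it covers tables indexed by names. In the examples of Sections 4 and 5, different non-terminal positions have different subtrees, so both conventions apply.

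## 3 Algorithm Pseudocode

We recall the algorithm verified in [1]. In our examples the table starts empty and has unlimited capacity.

```
function NegamaxTTW(u, α, β, d):
    α0 := α
    if u has an entry t with t.depth ≥ d, and t is exact,
       or a lower bound ≥ β, or an upper bound ≤ α:
        return t.value
    if d = 0 or u is terminal: return color(u) · eval(u)
    value := −∞
    for each child v of u, in order:
        value := max(value, −NegamaxTTW(v, −β, −α, d−1))
        α := max(α, value)
        if α ≥ β: break
    store (value, d) for u: as an upper bound if value ≤ α0,
        as a lower bound if value ≥ β, and as exact otherwise
    return value
```

We use the following theorem of [1]: a call with $\alpha<\beta$ and a valid table, in particular an empty one, returns a result that has a witness.

## 4 Witnesses for NegamaxTTW

**Theorem 2.**

- *(a) Every result that has a witness has one of width at most three.*
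- *(b) There is a game of branching two on which NegamaxTTW, with depth five and the full window, returns a result that has no witness of width at most two.*
- *(c) Let $b\ge2$ and $d\ge3$. On a game of branching $b$, every result of NegamaxTTW from an empty table has a witness of width at most three and height at most $4b^{d-2}$. For some such game and window, every witness has height at least $b^{d-2}$.*

### 4.1 Three Versions Suffice

Let $e$ be the value of a witness. For each position $v$, consider three classes of expansions of $v$: those with value at least $e$, those with value at most $e$, and those with value exactly $e$. From each nonempty class we select a member of maximum depth, called $P(v)$, $N(v)$ and $Q(v)$ respectively. We treat children before parents.

Take any member of maximum depth in the class. If it is a single node, select it. Otherwise replace the subtree at each child $v'$ by $P(v')$, $N(v')$ or $Q(v')$, according as its value is above, below or equal to $e$. Select the resulting tree.

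No replacement decreases depth. A value that was at least $e$ stays at least $e$, and a value that was at most $e$ stays at most $e$. The same is therefore true of the maximum or minimum at $v$, so the tree remains in its class.

By induction, every subtree of a selected tree is selected. Thus $Q(r)$ has value $e$, depth at least $d$ and width at most three. This proves (a). ∎

### 4.2 A Counterexample for Two Versions

Take the path
$$p_1\to p_2\to p_3\to c_0\to c_1\to c_2\to c_3\to c_4 ,$$
where $c_0,\dots,c_4$ have evaluations $0,1,1,-1,-1$. Add a minimizer position $m$ with children $p_1,p_3$, and a maximizer root with children $m,c_0$. The remaining evaluations are irrelevant.

A search of depth five reaches $c_0$ with remaining depths $0$, $2$ and $4$, in this order. No table entry is ever deep enough to be used. The three visits yield $0$, $1$ and $-1$, so the result is $\max(\min(0,1),-1)=0$.

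In any witness, the version of $c_0$ directly below the root reaches $c_4$ and has value $-1$. Hence $m$ has value $0$. The two versions of $c_0$ below $m$ are then nonnegative, and one of them is $0$. The one at distance three from the root reaches at least $c_2$, so its value is $1$. Thus $c_0$ has three versions with different values. This proves (b). ∎

### 4.3 A Win Far Beyond the Horizon

From an empty table, the algorithm looks at moves only from positions with $\operatorname{dist}(v)<d$. Its run is unchanged if all other positions are made terminal. The theorem of [1] and part (a) give a witness of width at most three in this smaller game, which is also a witness in the original game.

On a path of the smaller game, every position except the last has distance less than $d$. Every second position has distance congruent to $d$ modulo two, and there are at most $\frac43b^{d-2}$ such positions at distance less than $d$. The height is therefore at most $\frac83b^{d-2}+1\le4b^{d-2}$.

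For the lower bound, take a complete $b$-ary tree of height $d-2$ whose leaves are maximizer positions. Give each node a *target* as follows:

- The root has target $1$.
- The last child of a node inherits that node's target.
- Any other child has target $-1$ if its parent is a maximizer, and target $1$ if its parent is a minimizer.

A leaf that is a last child is terminal, with its target as evaluation. Call the other leaves $v_1,\dots,v_L$ from left to right, where $L=(b-1)b^{d-3}$. They all have target $1$. Add paths $v_i\to y_i\to v_{i-1}$, where $v_0$ is a new terminal with evaluation $1$. Give every non-terminal position evaluation $-1$. The true value of each tree node is now its target.

Search with the window $(-1,1)$. Every call has this window, so every sufficiently deep entry causes an immediate return. We show inductively that the tree nodes return their targets. As long as they do, no loop ends before its last child, so the $v_i$ are searched in order with remaining depth two. The search of $v_i$ reaches $v_{i-1}$ and obtains $1$, from the table if $i>1$. It then stores $1$ for $v_i$. Hence the root returns $1$.

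Cut leaves have evaluation $-1$, so no expansion exceeds the true value. In a witness, the root has value $1$. This passes to the last child at each step down the tree, and from the last minimizer node to $v_L$. The witness must then contain the entire path from $v_L$ to $v_0$. Its height is at least $2L\ge b^{d-2}$. This proves (c). ∎

## 5 Width versus Height

### 5.1 Reduction to Depth-Robust Graphs

A position with few versions must use the same version for several required depths. A line through such positions then loses height without coming closer to a place where it may be cut. The following lemma makes this precise.

**Lemma 1.** *Let $t\ge2$ be even, $L\ge w$ and $Lt\le d$. Let $\Gamma$ be a directed acyclic graph with $n\le b^{d-Lt}$ vertices and out-degree at most $b^t$. There is a game of branching $b$ with the following property. If it has a depth-$d$ expansion of width at most $w$ and height $h$, then there are a set $S$ of at least $(1-\frac{w-1}{L})n$ vertices of $\Gamma$ and a function $f:S\to\{0,\dots,h\}$ that strictly decreases along every edge inside $S$.*

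*Proof.* Start with a tree of branching $b$ whose leaves are the vertices of $\Gamma$, all at distance $d-Lt$ from the root. From each vertex $u$ with outgoing edges, attach a tree of branching $b$ with new inner nodes. Its leaves are the out-neighbors of $u$, all at distance $t$ from $u$. Colors can alternate because $t$ is even. Give all positions different evaluations.

Fix an expansion as in the statement. For $0\le j\le Lt$, let $h_j(u)$ be the least height of a version of $u$ whose depth is at least $j$. Such a version exists, since $u$ occurs at distance $d-Lt$. The chain
$$h_0(u)\le h_t(u)\le\dots\le h_{Lt}(u)$$
takes at most $w$ values, so at most $w-1$ of its $L$ inequalities are strict. By averaging, there is a $j\in\{t,2t,\dots,Lt\}$ for which
$$S=\{u: h_{j-t}(u)=h_j(u)\}$$
has the required size.

Let $(u,v)$ be an edge inside $S$. A version of $u$ of depth at least $j$ contains, at distance $t$, a version of $v$ of depth at least $j-t$. Hence
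$$h_j(u)\ge t+h_{j-t}(v)=t+h_j(v).$$
Take $f=h_j$. ∎

### 5.2 Two Families of Graphs

A *$\gamma$-disperser* is a bipartite graph with two sides of size $m$ in which every left set of size at least $\gamma m$ has an edge to every right set of size at least $\gamma m$. One exists with left degrees at most $\lceil2/\gamma^2\rceil$. Indeed, if each left vertex picks that many neighbors independently at random, the probability of failure is at most $4^me^{-2m}<1$.

**Lemma 2.** *For integers $k,w\ge1$ there is a directed acyclic graph with $2^k$ vertices and out-degree at most $8w^2k^3$ in which every vertex set $S$ contains a path with at least $|S|-2^k/(2w)$ vertices.*

*Proof.* Put $\gamma=1/(2wk)$. In each dyadic block of $\{0,\dots,2^k-1\}$ of size at least two, place a $\gamma$-disperser directed from the left half to the right half. This gives the degree bound.

We claim that, in a block of size $2^i$, some path inside $S$ misses at most $i\gamma2^i$ of the block's vertices in $S$. This is clear for $i=0$. For $i>0$, take such paths in the two halves, which have size $m=2^{i-1}$. If one path has fewer than $\gamma m$ vertices, discard it. Otherwise an edge joins one of the last $\lceil\gamma m\rceil$ vertices of the left path to one of the first $\lceil\gamma m\rceil$ vertices of the right path. Joining the paths there loses fewer than $2\gamma m$ further vertices. The claim follows, and $i=k$ gives the lemma. ∎

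**Lemma 3.** *For an integer $k\ge1$ and $0<\delta\le1$ there is a directed acyclic graph with $n=2k2^k$ vertices and out-degree at most $\Delta=\lceil360/\delta^2\rceil$ with the following property. If $|S|\ge\frac{15}{16}n$ and $f:S\to\{0,\dots,h\}$ strictly decreases along every edge inside $S$, then*
$$h+1\ge 2^{k-2}(e/\delta)^{-\delta k},$$
*where $e$ is Euler's number.*

*Proof.* **Construction.** For each $x\in\{0,1\}^k$, take sets $I_x$ and $O_x$ of $k$ vertices each. Join $I_x$ to $O_x$ by a $\frac14$-disperser of left degree at most $32$.

Each vertex of $O_x$ makes $\Delta$ independent trials. A trial picks $i\in\{1,\dots,k\}$ uniformly. If $x_i=0$, it picks a uniform string $y$ with prefix $x_1\cdots x_{i-1}1$ and adds an edge to a uniform vertex of $I_y$. These edges respect the lexicographic order, so the graph is acyclic.

For a prefix $p$ of length less than $k$, let $m_p=2^{k-|p|-1}$. Then $\sum_pm_p=k2^{k-1}$.

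A *pattern* consists of a set of marked vertices and, for each $p$, sets $A_p$ and $B_p$ of strings extending $p0$ and $p1$ respectively. There are at most $2^n2^{k2^k}=2^{3k2^k}$ patterns. Call a pattern *large* if the following hold:

- For each $x\in A_p$, at least $k/2$ vertices of $O_x$ are marked.
- For each $y\in B_p$, at least $3k/8$ vertices of $I_y$ are marked.
- $\sum_p|A_p||B_p|/m_p\ge\delta^2k2^k/32$.

A trial *hits* the pattern if it joins a marked vertex of $O_x$ to a marked vertex of $I_y$, with $x\in A_p$ and $y\in B_p$ for some $p$. For a large pattern, the hitting probabilities of all trials sum to at least
$$\Delta\sum_p\frac{k|A_p|}{2}\cdot\frac1k\cdot\frac{|B_p|}{m_p}\cdot\frac38\;>\;2.1\,k2^k .$$
The probability of no hit is thus at most $\exp(-2.1\,k2^k)$. Since $2.1>3\ln2$, we can fix a graph in which every large pattern is hit.

**Labels for strings.** Let $S$ and $f$ be given. Call $x$ *good* if at most $k/4$ vertices of $I_x\cup O_x$ are outside $S$. At least $2^{k-1}$ strings are good.

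For good $x$, let $F(x)$ be a median value of $f$ on $I_x\cap S$. Mark the vertices of $I_x\cap S$ with $f\ge F(x)$; there are at least $3k/8$ of them. There are also at least $3k/8$ vertices of $I_x\cap S$ with $f\le F(x)$. These have more than $3k/4$ neighbors in $O_x$. More than $k/2$ of those neighbors lie in $S$, and they have $f<F(x)$. Mark them too.

**Thresholds.** Given a prefix $p$ and an integer $\theta$, call a good string $x$ an *error* if it extends $p0$ and $F(x)\le\theta$, or if it extends $p1$ and $F(x)>\theta$. Choose $\theta_p$ to minimize the number of errors, and let $\mu_p$ be this minimum. We claim that
$$\sum_p\mu_p\le\delta k2^{k-2}.\tag{1}$$

If $\mu_p=0$, let $A_p$ and $B_p$ be empty. Otherwise let $\theta$ be the least integer for which
$$A_p=\{\text{good }x\text{ extending }p0: F(x)\le\theta\}$$
has size at least $\mu_p/2$. It exists because, for a very large threshold, all errors extend $p0$. The threshold $\theta-1$ has at least $\mu_p$ errors, so
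$$B_p=\{\text{good }y\text{ extending }p1: F(y)\ge\theta\}$$
has size greater than $\mu_p/2$.

This pattern is not hit, because $f$ would increase along a hitting edge. But if (1) fails, the Cauchy–Schwarz inequality gives
$$\sum_p\frac{|A_p||B_p|}{m_p}\ge\frac{(\sum_p\mu_p)^2}{4\sum_pm_p}\ge\frac{\delta^2k2^k}{32},$$
so the pattern is large. This contradiction proves (1).

**Counting.** By (1), at least $2^{k-2}$ good strings are errors at no more than $\delta k$ of their prefixes, with respect to the thresholds $\theta_p$. A good string can be reconstructed bit by bit from $F(x)$ and the set of prefix lengths at which it is an error. Therefore
$$2^{k-2}\le(h+1)\sum_{s\le\delta k}\binom ks\le(h+1)(e/\delta)^{\delta k}.\qquad∎$$

### 5.3 Proof of the Lower Bounds

Write $H=H(b,d,w)$, and note that $H\ge1$.

**Theorem 1(a).** Put $q=d/w\ge2$, so that $\rho=bq\ge4$. Take $\delta=q^{-2}$ and $L=16w$. Let $t$ be the least even integer with $b^t\ge\lceil360q^4\rceil$. Then
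$$b^t\le361b^2q^4\le\rho^8,\qquad\text{and so}\qquad b^{Lt}\le\rho^{128w}.$$
If $b^{d-Lt}<4$, the claimed bound is at most $1$ and there is nothing to prove.

Otherwise let $k\ge1$ be maximal with $2k2^k\le b^{d-Lt}$. Then $2^k\ge b^{d-Lt}/(8k)$ and $k\le d\log_2b\le\rho w\le\rho^w$. Moreover,
$$(e/\delta)^{\delta k}=\exp\frac{k(1+2\ln q)}{q^2}\le\exp\frac{2k}{q}\le b^{3w}.$$
Apply Lemma 1 to the graph of Lemma 3. The set $S$ contains at least $15/16$ of the vertices, so
$$2H\ge H+1\ge\frac{b^{d-Lt}}{32\,\rho^w\,b^{3w}}\ge\frac{b^d\rho^{-132w}}{32}.$$
Since $64\le\rho^{3w}$, the bound follows. ∎

**Theorem 1(c), lower bound.** We may assume $d>2w$. Take $t=2$, $L=w$ and $k=\lfloor(d-2w)\log_2b\rfloor$. By the hypothesis on $b$, the graph of Lemma 2 has out-degree at most $b^2$. Lemma 1 gives $|S|\ge2^k/w$, so $S$ contains a path with at least $2^k/(2w)$ vertices. The values of $f$ on this path are distinct. Hence $H+1\ge2^k/(2w)\ge b^{d-2w}/(4w)$. ∎

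### 5.4 Proof of the Upper Bounds

We describe expansions by *rules*. A rule gives each path from the root a state, which is updated from the previous state and the last edge. The expansion ends a path when it reaches the state *stop* or a terminal position.

The subtree below a path depends only on its last position and its state. The width is therefore at most the largest number of states that occur at one position. The depth is at least $d$ if no path stops in fewer than $d$ moves.

**Theorem 1(c), upper bound.** Let $T$ be the set of positions whose distance is at most $d-2w$ and congruent to $d$ modulo two. Then $|T|\le\frac43b^{d-2w}$.

The state is a counter. It is set to $2w$ at each position of $T$, and it decreases by one on arrival at any other position. The value $0$ means stop. If the root is not in $T$, the counter starts at $2w+1$.

The root and the positions of $T$ have one state each. Every other position has states of a fixed parity in $\{0,\dots,2w-1\}$, so the width is at most $w$. During its first $d-2w$ moves a path visits $T$ at every second step, and after exactly $d-2w$ moves it is in $T$. Hence it cannot stop in fewer than $d$ moves. A path visits each position of $T$ at most once, so the height is at most $1+2w|T|\le4wb^{d-2w}$. ∎

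**Theorem 1(b).** Put $q=d/w$. If $q<(2b)^{24}$, then $\rho<b^{49}$. Since $4w\le b^w$ for $w\ge5$, part (c) gives $H\le b^{d-w}\le b^d\rho^{-w/49}$.

Assume from now on that $q\ge(2b)^{24}$, and set
$$W=\Big\lfloor\frac{w-1}4\Big\rfloor,\quad C=\Big\lfloor\frac{\log q}{12\log(2b)}\Big\rfloor,\quad a=WC,\quad K=(2b)^C,\quad R=K^6 .$$
Then $W\ge w/8$, $C\ge2$, $R\le\sqrt q$ and $a\le w\sqrt q/2<d$.

A path that has reached distance $d-a$ needs $a$ more moves before it may stop. We certify these moves in $W$ rounds of at least $C$ moves each. A counter would need too many states, so a round will end when the current position itself shows that enough moves have passed.

Let $V$ be the set of positions at distance less than $d$, so that $|V|<b^d$. The groups, levels and exceptional positions below are defined in the subgraph induced by $V$.

*Groups of edges.* Let $k=\lceil d\log_2b\rceil$. Number $V$ by $k$-bit integers that increase along edges. Following Valiant [7], define the *class* of an edge as the most significant bit in which its ends differ. Partition the classes into $R$ groups, each with at least $\lfloor k/R\rfloor$ classes.

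If a path uses no edge of a group, its numbers still increase after the bits of that group are deleted. Such a path therefore has at most
$$\Lambda=2^{k-\lfloor k/R\rfloor}\le4b^{d-d/R}\tag{2}$$
positions.

*Levels.* Let $\varphi(v)$ be the sum of $(2b)^{-s}$ over all paths ending at $v$, where $s\ge0$ is the length of the path. At most $b^s$ paths of length $s$ start at any position, so $1\le\varphi(v)\le2|V|<K^d$. Define the *level*
$$\ell(v)=\lfloor\log_K\varphi(v)\rfloor\in\{0,\dots,d-1\}.$$
If $v$ is reachable from $u$ in at most $C$ moves, then $\varphi(v)\ge\varphi(u)/K$. Hence
$$\ell(v)\ge\ell(u)-1.\tag{3}$$

Call a group *near* $v$ if some path to $v$ with between $1$ and $C$ edges begins with an edge of that group, at a position $u$ with $\ell(u)\ge\ell(v)-1$.

The backward extensions of such a path contribute at least $\varphi(u)/K\ge K^{\ell(v)-2}$ to $\varphi(v)$, and $\varphi(v)<K^{\ell(v)+1}$. Different paths of the same length to $v$ have disjoint sets of backward extensions. Thus each length accounts for fewer than $K^3$ groups, and at most $CK^3\le K^4$ groups are near $v$.

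*Exceptional positions.* Choose groups $g_{j,i}$ independently and uniformly for $1\le j,i\le W$. Let $\kappa_j(v)$ be the largest $i\le W$ such that $g_{j,1},\dots,g_{j,i}$ are all near $v$, allowing $i=0$. Put
$$Z=\Big\{v\in V:\sum_j\kappa_j(v)\ge W\Big\}.$$
If $v\in Z$, there are nonnegative integers $i_j\le\kappa_j(v)$ with sum $W$. There are at most $4^W$ tuples with this sum, so
$$\Pr[v\in Z]\le(4K^4/R)^W\le b^{-2a}.$$
Fix a choice of groups with $|Z|\le b^{d-2a}$. Let $Z^+$ be the set of positions reachable from $Z$ in fewer than $a$ moves. Then $|Z^+|\le b^{d-a}$.

*The rule.* The states are *start*, *final*, *stop*, and triples $(j,\lambda,i)$. The root has state start. After a move to $v$, apply the first case that fits.

1. If $v\notin V$, stop.
2. If the state is final, keep it if $v\in Z^+$, and stop otherwise.
3. If the state is start and $\operatorname{dist}(v)<d-a$, keep it.
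4. If $v\in Z$, enter final.
5. If the state is start, begin round $1$ in state $(1,\ell(v),0)$.
6. If the state is $(j,\lambda,i)$ and $\ell(v)>\lambda$, enter $(j,\ell(v),0)$.
7. Otherwise the state is $(j,\lambda,i)$ with $\ell(v)\le\lambda$. Let $i'=i+1$ if the move is an edge of $g_{j,i+1}$, and let $i'=i$ if not.
   - If $\ell(v)\ge\lambda-1$ and $i'\le\kappa_j(v)$, enter $(j,\lambda,i')$.
   - Otherwise round $j$ ends. Stop if $j=W$, and begin the next round in state $(j+1,\ell(v),0)$ if $j<W$.

Whenever a triple $(j,\lambda,i)$ occurs at $v$, we have
$$v\notin Z,\qquad \lambda\in\{\ell(v),\ell(v)+1\},\qquad i\le\kappa_j(v)<W.\tag{4}$$
In particular, the group $g_{j,i+1}$ in case 7 is defined.

*Width.* By (4), the number of states at a position is at most
$$3+2\sum_j(\kappa_j(v)+1)\le 4W+1\le w$$
if $v\in V\setminus Z$. At all other positions it is at most three.

*Depth.* A path that leaves $V$ has made at least $d$ moves. A path that leaves the state start has made at least $d-a$ moves. If it then enters final, it needs at least $a$ more moves to stop in case 2. It remains to show that each completed round takes at least $C$ moves.

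Suppose round $j$ ends at $v$ because $\ell(v)<\lambda-1$. The round has visited a position of level $\lambda$. By (3), that was more than $C$ moves ago.

Suppose instead that it ends because $i'>\kappa_j(v)$. The group $g_{j,\kappa_j(v)+1}$ is not near $v$. Yet the path has crossed an edge of this group during the round, while its second state component was $\lambda$. By (4), that edge starts at a position $u$ with $\ell(u)\ge\lambda-1\ge\ell(v)-1$. By the definition of near, the part of the path from $u$ to $v$ has more than $C$ edges.

*Height.* A path has at most $b^{d-a}$ positions in state start and at most $b^{d-a}$ in state final. Its triples never decrease in lexicographic order, and there are at most $W^2d$ of them. While the triple stays equal to $(j,\lambda,i)$, the path uses no edge of $g_{j,i+1}$. So the height is at most $2b^{d-a}+W^2d\Lambda$.

We have $d/R\ge w\sqrt q$ and $a\le w\sqrt q/2$. Hence (2) gives
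$$W^2d\Lambda\le w^3q\,2^{-w\sqrt q/2}\,b^{d-a}\le b^{d-a},$$
where the last step uses $3+\log_2q\le\sqrt q/2$. The height is thus at most $3b^{d-a}$, which is at most $b^{d-a/5}$ because $b^a\ge4$. Finally,
$$b^C\ge(2b)^{C/2}\ge q^{1/48}\ge\rho^{1/96}.$$
With $W\ge w/8$, this yields $H\le b^d\rho^{-w/3840}$. ∎

## 6 The Cost of a Single Version

A witness of width one always exists. However, an algorithm that guarantees one must allow for transpositions in the branches it has pruned.

We assume that an algorithm initially knows $b$, $d$ and the name of the root. It may *inspect* any position whose name it knows. This reveals the evaluation, the color and the names of the children. Its memory and computing time are unrestricted, and it may use randomness.

**Theorem 3.** *Let $b\ge2$ and $d\ge3$. Suppose that, on every game of branching $b$, an algorithm always returns the value of a depth-$d$ expansion of width one. Then every run on a complete $b$-ary tree of height at least $2d$ inspects more than $b^{d-3}$ positions, for all evaluations and all move orders.*

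*Proof.* Suppose a run inspects at most $b^{d-3}$ positions and returns $x$. Assume that the positions at depth $d-3$ belong to the maximizer; the other case is symmetric. Choose $M$ greater than $x$ and all evaluations.

There are $b^{d-3}$ positions at depth $d-3$. We can therefore assign to each inspected position at depth at least $d$ its own uninspected position at depth $d-3$. Modify the tree as follows.

- Each uninspected position $z$ at depth $d-3$ loses its children and receives a new terminal child with evaluation $M$.
- If such a $z$ was assigned to $v$, it also receives a path to $v$. This path has length one or two, as the colors require, with a new middle position in the second case.
- Each uninspected position at depth greater than $d-3$ with an inspected parent becomes terminal with evaluation $M$.

Give the new middle positions evaluation $M$, and delete unreachable positions. The result is a game of branching $b$ on which the same run is possible. Every non-terminal position now has distance less than $d$. So the only depth-$d$ expansion of width one is the complete unfolding, and $x$ must be the true value of the new game.

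Since $x<M$, the minimizer has a strategy that avoids all positions of true value $M$. These include every modified $z$ and every position made terminal. All plays under this strategy therefore follow the original tree to inspected leaves. The maximizer makes at least $d$ moves on the way, with $b$ choices each time. Thus at least $b^d$ leaves were inspected, a contradiction. ∎

On a perfectly ordered tree, alpha-beta search inspects $O(b^{\lceil d/2\rceil})$ positions [2], and by Theorem 2(a) it guarantees width three on every game. For fixed $b$, guaranteeing width one forfeits this square-root saving.

## 7 Results

Our first result is the trade-off between the two freedoms in a witness. For $b\ge2$ and $5\le w\le d/2$,
$$\log\frac{b^d}{H(b,d,w)}=\Theta\!\Big(w\log\frac{bd}{w}\Big),$$
with absolute constants. For fixed $b$, width $o(d)$ forces height $b^{d-o(d)}$ on some games, and a guarantee of height $2^{o(d)}$ requires width $\Omega(d)$. For fixed $d$ and $1\le w\le d/2$, the height is $\Theta(b^{d-2w})$ as $b$ grows. In that regime each additional version saves a factor $\Theta(b^2)$.

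Our second result sharpens the correctness theorem of [1]. From an empty table, NegamaxTTW always has a witness of width at most three and height $O(b^{d-2})$. Neither the number three nor the order of the height can be lowered.

Finally, the reading of a witness as a subgraph of the game cannot be guaranteed by any error-free algorithm that attains the Knuth–Moore bound for fixed $b$ and large $d$. The formal predicate of [1], which works on the unfolded tree, avoids this obstacle.

## 8 Conclusions

The witness criterion can be strengthened at no cost to allow only three versions of each position. It cannot be strengthened to require both sublinear width and subexponential height, because on some games no expansion has both properties.

Several questions remain. For fixed $b$, we have not determined the order of $\log(b^d/H)$ when $w\in\{2,3,4\}$. We also do not know whether an algorithm can guarantee width two while retaining the best-case savings of alpha-beta. The proofs here have not been mechanized. Theorem 2(a) is a natural first candidate, since it is a structural induction over the existing predicate is-expansion.

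## References

1. Wesselink, W., Huizing, K., van de Wetering, H.: Formal verification of minimax algorithms. arXiv:2509.20138 (2025)
2. Knuth, D.E., Moore, R.W.: An analysis of alpha-beta pruning. Artificial Intelligence 6(4), 293–326 (1975)
3. Marsland, T.A.: A review of game-tree pruning. ICCA Journal 9(1) (1986)
4. Plaat, A., Schaeffer, J., Pijls, W., de Bruin, A.: Best-first fixed-depth minimax algorithms. Artificial Intelligence 87, 255–293 (1996)
5. Nipkow, T., et al.: Functional Data Structures and Algorithms: A Proof Assistant Approach (2024)
6. Erdős, P., Graham, R.L., Szemerédi, E.: On sparse graphs with dense long paths. Computers & Mathematics with Applications 1, 365–369 (1975)
7. Valiant, L.G.: Graph-theoretic arguments in low-level complexity. In: MFCS, pp. 162–176 (1977)
8. Schnitger, G.: On depth-reduction and grates. In: FOCS, pp. 323–328 (1983)
9. Blocki, J., Cinkoske, M.: A new connection between node and edge depth robust graphs. In: ITCS (2021). arXiv:1910.08920
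10. Mahmoody, M., Moran, T., Vadhan, S.: Publicly verifiable proofs of sequential work. In: ITCS (2013)
11. Csóka, E., Grabowski, Ł.: On directed analogues of expander and hyperfinite graph sequences. arXiv:2008.08680 (2020)
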